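# Certified Coverage: Same Guarantee, Simpler Proof

Claude

*Autonomous unpublished manuscript*

This paper revisits the main theorem of Wu, Liu, Chen and Fan on *selective annotation*. The theorem bounds the cross-entropy risk gap between two exact risk minimizers, one trained on a weighted subset that covers a dataset and the other on the whole dataset. It assumes a Lipschitz label distribution and softmax networks with 1-Lipschitz activations, bounded spectral norms and bounded logits. We give a shorter, self-contained proof under the same assumptions. It writes the change in *excess loss* from a center to a covered sample as a sum of three terms, and bounds each from above. It needs no two-sided stability lemma and no Hessian matrix. It also yields a stronger bound, from which the curvature term is absent.

**CCS Concepts:** • **Theory of computation** → *Machine learning theory*.

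**Additional Key Words and Phrases:** Selective annotation, Coverage, Excess loss, Cross-entropy

## 1 Introduction

Selective annotation asks humans to label a small part $S$ of a dataset $D$, and leaves the rest to a model $\theta_S$ trained on $S$. Its quality is measured against the model $\theta_D$ that full annotation would have produced. Wu et al. [10, Theorem 3] show that, under Lipschitz and boundedness assumptions, the risk gap between the two is controlled whenever balls around the annotated samples cover $D$.

**The known proof.** Their argument [10, Appendices C and D] has three parts.

- *A stability lemma* bounds the absolute change of a model's loss within a ball. It uses a multivariate Taylor expansion, and involves the norm $h$ of a Hessian at an unspecified intermediate point.
- *A risk decomposition* produces one absolute deviation per model, and the lemma is applied to both.
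- *A matrix-norm estimate* then removes the unknown curvature of $\theta_D$.

We know of no other proof. We ask: *How much of this does the guarantee need?*

**One-sided comparison.** The gap can be large only if $\theta_S$ gets *worse* away from the annotated samples, or $\theta_D$ gets *better*. The second event can be bounded without derivatives. Hence the quadratic term that [10] reserves for $\theta_D$ is never spent, and it can pay for the worst-case curvature of $\theta_S$. The quantity $h$ then drops out.

Our contributions are as follows.

*(1) A simpler proof.* We derive the theorem from one identity and three elementary estimates. The only calculus is a bound on the second derivative of one scalar function, which we prove in place.

*(2) A stronger bound.* Under the assumptions of [10], the theorem holds for arbitrary covering radii and with the entire term that contains $h$ deleted (Theorem 1).

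*(3) The exact-fit case.* If both models also match the label distribution on $S$, the same identity gives a bound that is quadratic in the radii (Corollary 2). We also show that the corresponding corollary in [10] needs a restriction on its radii (Example 1).

**Organization.** Section 2 discusses earlier work. Section 3 fixes the setting, Section 4 presents the results, and Section 5 concludes. Appendix A is the complete proof of Theorem 1, and Appendix B proves Corollary 2.

## 2 Related Work

We group earlier work by its role in the proof.

*Covering bounds.* Sener and Savarese [9] bound the risk on a dataset by comparing each sample with a nearby labeled one, assuming a bounded Lipschitz loss and zero training error. Later work treats partial covers [11], sampling based on clustering [2], and averaged distances [6]. The closest work is [10], from which we take the setting, the constants, and the separation of logit movement from label drift. Our argument differs in three ways. (1) It bounds one signed quantity instead of two absolute deviations. (2) It handles $\theta_D$ by the largest and smallest entries of a vector. (3) It never introduces the local curvature $h$.

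*Risk minimization on coresets.* Transferring optimality from a weighted subset to the full data is a standard argument; see, *e.g.,* [8, Fact 8]. So is working with excess losses [3]. Our first step is of this kind.

*Bounds on log-sum-exp.* Our one second-order estimate is Hoeffding's lemma [7], with its textbook proof by exponential tilting and Popoviciu's variance bound [5, Lemma 2.2]. The resulting Euclidean inequality also follows from Böhning's bound [4], and its derivation through the range of a vector appears in [1, Section 8.1]. We claim none of these tools. What we add is the asymmetric treatment of the two models, and the shorter proof and smaller bound that it gives.

## 3 The Certified Coverage Problem

We use the setting of [10]. Vector norms are Euclidean.

*Datasets.* Let $D\subset\mathbb R^k$ consist of $n$ samples. Each sample $x$ has a label distribution $\eta(x)$ over $C\ge2$ classes. Hard labels are the case in which $\eta(x)$ is one-hot.

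*Models.* A multi-layer perceptron with parameters $\theta$ has logits $z_\theta(x)\in\mathbb R^C$ and predicts $p_\theta(x)=\operatorname{softmax}(z_\theta(x))$. Its activations are 1-Lipschitz (*e.g.,* ReLU), as is implicit in [10]. Let $\Gamma_\theta$ be the product of the spectral norms of its layers. Its cross-entropy loss is

$$\ell_\theta(x)=-\sum_c\eta_c(x)\ln p_{\theta,c}(x)=\ln\sum_c e^{z_{\theta,c}(x)}-\langle\eta(x),z_\theta(x)\rangle. \tag{1}$$

*Covers.* Each center $x\in S\subseteq D$ has a radius $\delta_x\ge 0$. A map $\tau:D\to S$ assigns centers to samples, and $w_x=|\tau^{-1}(x)|$. The full and weighted risks are

$$R(\theta)=\frac1n\sum_{x'\in D}\ell_\theta(x'),\qquad \widehat R(\theta)=\frac1n\sum_{x\in S}w_x\,\ell_\theta(x).$$

**Assumptions.**

- **(A1)** *Coverage:* $\|x'-\tau(x')\|\le\delta_{\tau(x')}$ for all $x'\in D$.
- **(A2)** *Training:* $\theta_D$ minimizes $R$ and $\theta_S$ minimizes $\widehat R$, over the same parameter set.
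- **(A3)** *Regularity:* $\eta$ is $\lambda$-Lipschitz, $\Gamma_{\theta_S},\Gamma_{\theta_D}\le\Gamma$, and $\|z_{\theta_D}(x)\|\le B$ for $x\in S$.

**The target.** For $x\in S$, put

$$b_x=\|\eta(x)-p_{\theta_S}(x)\|\,\Gamma_{\theta_S}+\lambda\|z_{\theta_S}(x)\|,\qquad a_x=\tfrac12h_x\Gamma_{\theta_S}^2+\lambda\Gamma_{\theta_S},$$

$$\widehat e(\delta)=(\sqrt2\,\Gamma+\lambda B)\,\delta+(\tfrac14\Gamma^2+\lambda\Gamma)\,\delta^2 .$$

Here $h_x\ge0$ is the spectral norm of $\operatorname{diag}(r)-rr^\top$, where $r$ is the softmax output at some intermediate point. Theorem 3 of [10] states that

$$|R(\theta_S)-R(\theta_D)|\le\frac1n\sum_{x\in S}w_x\big[\,b_x\delta_x+a_x\delta_x^2+\widehat e(\delta_x)\big], \tag{2}$$

where, for a budget $\epsilon>0$, the radius $\delta_x$ is the positive solution of $b_x\delta+a_x\delta^2=\epsilon$.

## 4 Accuracy Guarantees

### 4.1 The Risk Bound

**Theorem 1:** *Under (A1)–(A3), for arbitrary radii $\delta_x$,*

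$$|R(\theta_S)-R(\theta_D)|\le\frac1n\sum_{x\in S}w_x\big[\,b_x\delta_x+\widehat e(\delta_x)\big].$$

*In particular, Equation 2 holds for every choice of the numbers $h_x\ge0$.* □

The last claim is immediate from $a_x\ge0$. It gives the theorem of [10] at full strength, wherever the intermediate point is taken to lie. This matters because [10] places that point between inputs in its Lemma 2, but between logit vectors in its Appendix C.

**Proof sketch:** The excess loss $g=\ell_{\theta_S}-\ell_{\theta_D}$ has nonpositive weighted average on the centers. It thus suffices to bound its increase from a center to a covered sample. By Equation 1, this increase is the sum of three terms: the movement of the logits of $\theta_S$, that of the logits of $\theta_D$, and the drift of the labels. We bound them by a variance, a range and the Cauchy–Schwarz inequality, respectively (see Appendix A). □

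*Certified accuracy.* In [10], accuracy is defined as $1-R(\theta)/\ln C$. Thus, under (A1)–(A3), $\theta_S$ is within $\zeta$ of the accuracy of $\theta_D$ whenever $b_x\delta_x+\widehat e(\delta_x)\le\zeta\ln C$ at every center.

### 4.2 Exact Fit at the Centers

When both models are exact on $S$, the linear terms vanish.

**Corollary 2:** *Assume (A1)–(A3), and $p_{\theta_S}(x)=p_{\theta_D}(x)=\eta(x)$ for all $x\in S$. Then*

$$|R(\theta_S)-R(\theta_D)|\le\big(\tfrac14\Gamma^2+2\lambda\Gamma\big)\,\frac1n\sum_{x\in S}w_x\delta_x^2 .$$

*Hence the gap is at most $2\epsilon$ if $(\tfrac14\Gamma^2+\lambda\Gamma)\delta_x^2\le\epsilon$ for all $x\in S$.* □

**Proof sketch:** The drift term is zero, and Jensen's inequality replaces the range bound (see Appendix B). □

Corollary 4 of [10] states the bound $2\epsilon$ for radii computed from $\theta_S$ alone, whereas its proof uses radii computed from the uniform constants $\Gamma$ and $B$. Corollary 2 covers the latter radii. For the former, the bound can fail. This does not affect Equation 2.

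**Example 1:** Take $D=\{0,1\}$, $S=\{0\}$, $\eta(x)=\operatorname{softmax}(x,-x)$ and $\lambda=1$. Let $z_\theta(x)=(\theta x,-\theta x)$ for $\theta\in[0,1]$. Then $\theta_D=1$. Every model is exact at $0$ and hence minimizes $\widehat R$, so we may take $\theta_S=s\in(0,1]$.

Here $b_0=0$ and $\Gamma_{\theta_S}=\sqrt2s$. Since $h_0\le\frac12$ for any binary distribution $r$, we have $a_0\le2s$. With $\epsilon=2s$, the radius $\sqrt{\epsilon/a_0}$ is at least $1$, and so $D$ is covered. As $s\to0$, we have $2\epsilon\to0$, but the gap tends to $\frac12\mathrm{KL}\big(\eta(1)\,\|\,(\frac12,\frac12)\big)>0$. □

## 5 Conclusion

The main guarantee of [10] follows from a one-sided estimate of the excess loss. Only the subset model calls for a second-order bound, and a scalar one suffices. Under the same assumptions, this shortens the proof and removes the curvature term. We have retained the hypothesis of exact risk minimization; analyzing practical training procedures remains a separate question.

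## A Proof of Theorem 1

**Proof:** Let $g=\ell_{\theta_S}-\ell_{\theta_D}$.

*(1) Reducing to one pair.* By (A2), the average of $g$ over $D$ is $R(\theta_S)-R(\theta_D)\ge0$, and the average of $g\circ\tau$ is $\widehat R(\theta_S)-\widehat R(\theta_D)\le0$. Hence

$$|R(\theta_S)-R(\theta_D)|\le\frac1n\sum_{x'\in D}\big[g(x')-g(\tau(x'))\big]. \tag{3}$$

Fix $x'\in D$, and write $x=\tau(x')$ and $\delta=\delta_x$. It suffices to show that $g(x')-g(x)\le b_x\delta+\widehat e(\delta)$.

*(2) The identity.* Let $z$ and $z+u$ be the logits of $\theta_S$ at $x$ and $x'$, and let $y$ and $y+v$ be those of $\theta_D$. Put $p=\operatorname{softmax}(z)$, $q=\operatorname{softmax}(y)$, $\eta=\eta(x)$ and $\eta'=\eta(x')$. Substituting into Equation 1 gives

$$g(x')-g(x)=\underbrace{\ln\sum_cp_ce^{u_c}-\langle\eta',u\rangle}_{\text{(I)}}\;+\;\underbrace{\langle\eta',v\rangle-\ln\sum_cq_ce^{v_c}}_{\text{(II)}}\;+\;\underbrace{\langle\eta-\eta',z-y\rangle}_{\text{(III)}} .$$

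*(3) Bounding the terms.* Each layer expands distances by at most its spectral norm. So (A1) and (A3) give $\|u\|\le\Gamma_{\theta_S}\delta$, $\|v\|\le\Gamma\delta$ and $\|\eta-\eta'\|\le\lambda\delta$. Also, the entries of any vector $f$ lie in an interval of length $\sqrt2\|f\|$, because $(f_c-f_d)^2\le2(f_c^2+f_d^2)\le 2\|f\|^2$ for $c\ne d$.

For (I), let $\psi(t)=\ln\sum_cp_ce^{tu_c}$. Then $\psi(0)=0$ and $\psi'(0)=\langle p,u\rangle$. Moreover, $\psi''(t)$ is the variance of $u_c$ when $c$ is drawn with probability proportional to $p_ce^{tu_c}$. Every $u_c$ is within $\|u\|/\sqrt2$ of the midpoint of the interval above, so this variance is at most $\frac12\|u\|^2$. Integrating twice gives $\psi(1)\le\langle p,u\rangle+\frac14\|u\|^2$. Thus

$$\text{(I)}\le\langle p-\eta',u\rangle+\tfrac14\|u\|^2\le\|p-\eta\|\,\Gamma_{\theta_S}\delta+(\lambda\Gamma+\tfrac14\Gamma^2)\,\delta^2. \tag{4}$$

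Since $\eta'$ and $q$ are probability vectors,

$$\text{(II)}\le\max_cv_c-\min_cv_c\le\sqrt2\,\Gamma\delta .$$

By Cauchy–Schwarz,

$$\text{(III)}\le\lambda\delta\,(\|z\|+B).$$

The three bounds add up to exactly $b_x\delta+\widehat e(\delta)$. □

## B Proof of Corollary 2

**Proof:** We keep the notation of Appendix A, now with $p=q=\eta$.

Equation 4 gives $\text{(I)}\le(\lambda\Gamma+\frac14\Gamma^2)\delta^2$. By concavity of the logarithm, $\ln\sum_cq_ce^{v_c}\ge\langle q,v\rangle$, so $\text{(II)}\le\langle\eta'-\eta,v\rangle\le\lambda\Gamma\delta^2$. Since $p=q$, all entries of $z-y$ are equal. The entries of $\eta-\eta'$ sum to zero, so $\text{(III)}=0$.

Inserting these bounds into Equation 3 proves the first claim. The second follows from $\sum_xw_x=n$ and $\frac14\Gamma^2+2\lambda\Gamma\le2(\frac14\Gamma^2+\lambda\Gamma)$. □
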